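# A Sharp Effective-Rank Threshold for Feature Learning in Early-Stopped Linear Networks

Claude

*Autonomous unpublished manuscript*

Huang et al. showed that a two-layer linear network learns features when the effective rank $\operatorname{tr}(\Sigma)/\|\Sigma\|_2$ of the input covariance is a large multiple of the sample size $n$. We determine how far this condition must be relaxed before feature learning can give a consistent predictor. We study gradient flow on scalar-output networks whose first layer starts at zero. For Gaussian data with a noise-to-signal variance ratio that is bounded below and $o(n)$, two-layer networks have a sharp threshold $r_2^*\approx0.195$. If the effective rank is at least $rn$ with $r>r_2^*$, then no covariance, teacher, initialization scale or stopping time gives consistency. For every $r<r_2^*$, we construct a problem of effective rank at least $rn$ on which the network reaches excess risk $O_P(1/n)$, while lazy gradient flow, ridge regression and the minimum-norm interpolator are all inconsistent. The threshold is $0$ for lazy gradient flow. With scaled orthogonal middle layers, it equals $1/3$ at depth three and tends to $1$ with depth. When $\sqrt n\|\Sigma\|_F=o(\operatorname{tr}\Sigma)$, we also find the best attainable risk for every $r$. The main tool is a sharp bound, valid on every data set, on how far the network can overshoot its final predictor.

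## 1. Introduction

A neural network can be trained in a lazy regime, where it behaves as a fixed kernel machine [2, 3], or in a rich regime, where its kernel adapts to the labels. Linear networks are the simplest models with both regimes. Huang et al. [1] followed the rich regime of a two-layer linear network to convergence. The first layer turns toward $X^\top y$, and then both layers grow until the training loss is small. Their analysis requires

$$\operatorname{tr}(\Sigma)\ge C\big(n\|\Sigma\|_2+\sqrt n\|\Sigma\|_F\big).\tag{1}$$

Can this result be improved to a guarantee on test error that lazy training does not have? At the end of training it cannot. When the first layer starts at zero, both regimes converge to the minimum-norm least-squares solution. Any advantage has to occur along the way.

In this work, we show that such an advantage exists and find its exact limit. In high dimension, the many weak directions of $\Sigma$ act as a ridge penalty on the strong ones, and lazy gradient flow never removes the resulting bias. In the rich regime, fitting the label noise makes the upper layers grow. This growth multiplies the signal that has already been learned, so it acts as a *negative* ridge penalty and can cancel the bias. Whether the cancellation can be complete depends on the ratio $\operatorname{tr}(\Sigma)/(n\|\Sigma\|_2)$ that appears in (1).

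Our contributions, for gradient flow on scalar-output networks from the initialization of Section 3.3, are as follows:

- We prove a lower bound on the risk along the whole trajectory, uniformly over initialization scales. For Gaussian data with noise-to-signal variance ratio bounded below and $o(n)$, it rules out consistency for every covariance whose ratio stays above an explicit threshold $r_L^*$, where $L$ is the depth.
- We construct matching spiked problems with constant noise. Below the threshold, the network attains the rate $1/n$ on them, while every spectral shrinkage estimator is inconsistent.
- On arbitrary data, we find the largest factor by which an eigencomponent of the predictor can exceed its final value. For two layers it is $\max_a 2aD(a)\approx1.285$, where $D$ is Dawson's integral.

## 2. Related Work

**Feature learning in linear networks** Exact solutions mostly assume whitened inputs [4, 5]. Atanasov et al. [6] identified the early alignment of the kernel and noted that anisotropy forces a later realignment. Watanabe et al. [7] reduced the population dynamics under a spiked covariance to two variables and computed the test error of the final predictor. Depth can also shorten training on difficult tasks [8, 9]. The closest statistical results are [10, 11], which bound the risk of linear networks at convergence. Our proofs use the conservation law for the layer norms [4, 12] and a change of the time variable, a device used for implicit bias in [13, 5]. Appendix E uses the known closure of the dynamics on second moments; see, for example, [14].

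**Implicit shrinkage and its correction** The splitting of $\Sigma$ into a head and a tail, and the view of the tail as a ridge penalty, come from [15, 16, 17]. The bias can be reduced by a negative ridge penalty [16, 17], by inflating the interpolator [18], or by adding a negative shift to gradient descent [19]. All of these modify the estimator. Plain gradient flow on a linear model only shrinks [20]. We show that plain gradient flow on a network generates such a correction by itself, and we compute how large it can be.

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ or $\|\cdot\|_2$ for the Euclidean and spectral norms, $\langle a,b\rangle_\Sigma=a^\top\Sigma b$, and $a_+=\max(a,0)$. The pseudoinverse of $A$ is $A^+$. Scalar functions act on symmetric matrices through their eigenvalues. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, and $O_P,o_P$ denote orders in probability. Constants $c,C$ do not depend on $n$ and may change between lines.

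### 3.2. Data Model

We use the model of [1]. Let $\Sigma=U\Lambda U^\top$ and draw $n$ independent samples

$$x=U\Lambda^{1/2}z,\qquad y=\langle x,\beta\rangle+\epsilon .$$

The coordinates of $z$ are independent, with mean zero, variance one and sub-Gaussian norm at most a constant $\sigma_x$. The noise is independent of $z$, with mean zero and variance $\sigma_y^2$. The problem is *Gaussian* if $z$ and $\epsilon$ are Gaussian. The dimension, $\Sigma$, $\beta$ and $\sigma_y$ may depend on $n$. Define

$$r_n=\frac{\operatorname{tr}\Sigma}{n\|\Sigma\|},\qquad \delta_n=\frac{\sqrt n\|\Sigma\|_F}{\operatorname{tr}\Sigma},\qquad \sigma_n=\frac{\sigma_y}{\|\beta\|_\Sigma},\qquad R(\hat\beta)=\frac{\|\hat\beta-\beta\|_\Sigma^2}{\|\beta\|_\Sigma^2}.$$

The zero predictor has $R=1$. An estimator is *consistent* if $R\to0$ in probability. For the training set $(X,y)$, put $A=X^\top X/n$, $G=XX^\top/n$ and $b=X^\top y/n$.

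### 3.3. Neural Network Model and Gradient Flow

Consider a scalar-output linear network with $L$ layers. The first layer starts at zero, each middle layer at $v_0$ times an orthogonal matrix, and the output layer at a vector of norm $v_0>0$. All layers follow the gradient flow of $\frac1{2n}\|f(X)-y\|^2$.

Change bases so that the middle layers are $v_0I$ and the output layer is $v_0e_1$. Then only the first row $w$ of the first layer and the leading entry $v$ of each other layer move, and $v^2-\|w\|^2$ is conserved. At any width, the predictor is therefore $\hat\beta=uw$, where

$$\frac{dw}{dt}=u\,(b-uAw),\qquad w(0)=0,\qquad u=v^{L-1},\qquad v^2=v_0^2+\|w\|^2 .\tag{2}$$

Our lower bounds concern the best risk that an oracle could obtain from this family:

$$\mathcal R_L=\inf_{v_0>0}\ \inf_{t\ge0}\ R(\hat\beta(t)).$$

The network of [1] is $f(x)=\frac1m\sum_jv_jw_j^\top x$, with $v_j(0)=\pm v_0$, $w_j(0)\sim\mathcal N(0,\sigma_0^2I)$ and learning rate $\eta$. It is related to (2) as follows.

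**Proposition 3.1.** *Fix the training set and $v_0>0$. Let $\eta/m\to0$, and let either $\sigma_0\to0$, or $m\to\infty$ with $\sigma_0$ fixed. Then the predictor after $k$ gradient descent steps differs from $\hat\beta(k\eta/m)$ by a quantity that tends to zero in probability, uniformly in $k\ge0$. Here $\hat\beta$ follows (2) with $L=2$, and its initial scale is $v_0$ in the first case and $(v_0^2+\sigma_0^2)^{1/2}$ in the second.*

Thus $\mathcal R_2$ also covers the infinite-width limit of that network, for every $\sigma_0$ and every fixed $\eta$.

### 3.4. Lazy Training

At initialization, the tangent kernel of the network behind (2) is a multiple of $XX^\top$. Lazy gradient flow is therefore (2) with $L=1$. It is a *shrinkage estimator*, by which we mean

$$\hat\beta=\tfrac1nX^\top G^+q(G)\,y\qquad\text{with }0\le q\le1,\tag{3}$$

where the function $q$ may depend on the data in any way. Ridge regression with a nonnegative penalty, principal component regression and the minimum-norm interpolator also have this form.

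## 4. Main Results

Our lower bounds use the following conditions.

**Assumption 4.1.** *The sequence of problems satisfies:*

*(1) $r_n\ge r$ for a constant $r>0$.*

*(2) $\sigma_n^2=o(n)$.*

The first condition is the operator-norm half of inequality (1), with an arbitrary constant. The second is slightly stronger than the condition $\sigma_n^2\le8n$ of [1].

The results are expressed through the functions

$$\phi_L(\lambda,\theta)=\lambda\theta\int_0^1\big(1-\theta+\theta s^L\big)^{\lambda/L}ds,\qquad \Gamma_L(r)=\max_{0\le\theta\le1}\phi_L(1/r,\theta).\tag{4}$$

By Lemma A.3, $\Gamma_L$ is strictly decreasing and $\frac1{1+r}=\Gamma_1(r)\le\Gamma_L(r)<\frac1r$. Set $r_1^*=0$. For $L\ge2$, let $r_L^*$ be the unique solution of $\Gamma_L(r)=1$. Equivalently, it is the unique positive root of

$$\int_0^1\Big(\frac{1+(L-1)s^L}{L}\Big)^{1/(Lr)}ds=\frac{Lr}{L-1}.\tag{5}$$

We have $r_2^*\approx0.195$, $r_3^*=1/3$, and $r_L^*\to1$ as $L\to\infty$.

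### 4.1. A Lower Bound along the Whole Trajectory

**Theorem 4.1.** *Fix $L\ge1$ and suppose that Assumption 4.1 holds.*

*(a) If $\delta_n\le\delta$ for a constant $\delta>0$, then w.h.p.*
$$\sqrt{\mathcal R_L}\ge1-\Gamma_L(r)-C\sqrt\delta,$$
*where $C$ depends only on $L$, $\sigma_x$ and $\min(r,1)$. In particular, if $\delta_n\to0$, then $\mathcal R_L\ge(1-\Gamma_L(r))_+^2-o_P(1)$.*

*(b) If the problems are Gaussian, $\inf_n\sigma_n>0$ and $r>r_L^*$, then there is a constant $c>0$ such that $\mathcal R_L\ge c$ w.h.p. No condition on $\delta_n$ is needed.*

Inequality (1) says that $1/r_n+\delta_n\le\kappa$ for a small constant $\kappa$. Part (a) then gives $\mathcal R_L\ge1-O(\sqrt\kappa)$ w.h.p. So under the covariance condition of [1], with $\sigma_n^2=o(n)$, the flow is never much better than the zero predictor.

Part (b) needs noise. Without it, $\Sigma=I_{n/2}$ has $r_n=1/2$, and the flow recovers $\beta$ exactly.

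### 4.2. Matching Examples

Fix distinct numbers $\lambda_1,\dots,\lambda_k>0$, a unit vector $\xi\in\mathbb R^k$ and $\sigma>0$. The *spiked problem* is the Gaussian problem with

$$\Sigma=\operatorname{diag}\big(\lambda_1,\dots,\lambda_k,\tfrac1nI_{n^2}\big),\qquad \Sigma^{1/2}\beta=(\xi,0),\qquad \sigma_y=\sigma .\tag{6}$$

For large $n$ it satisfies Assumption 4.1 with $r=1/\max_i\lambda_i$. Moreover, $r_n\to r$ and $\delta_n\to0$.

**Theorem 4.2.** *Let $L\ge2$ and consider the spiked problem. Below, $t_*$ denotes a deterministic time that does not depend on $n$.*

*(i) Let $k=1$ and $\lambda_1=1/r$, and fix $v_0,\varepsilon>0$. For every sufficiently large constant $\sigma$, there is a $t_*$ such that $R(\hat\beta(t_*))\le(1-\Gamma_L(r))_+^2+\varepsilon$ w.h.p. If $r<r_L^*$, then $t_*$ can be chosen so that $R(\hat\beta(t_*))=O_P(1/n)$.*

*(ii) Let $k=1$ and fix any $\sigma>0$. If the constant $\lambda_1$ is large enough and $v_0$ is small enough, there is a $t_*$ such that $R(\hat\beta(t_*))=O_P(1/n)$.*

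*(iii) Fix any $k$, spikes, $\xi$ and $v_0$. For every sufficiently large constant $\sigma$, there is a $t_*$ such that $R(\hat\beta(t_*))\le C_L\sum_i\xi_i^2\lambda_i^{-4}$ w.h.p., where $C_L$ depends only on $L$.*

*(iv) Uniformly over all shrinkage estimators, $R\ge\sum_i\xi_i^2(1+\lambda_i)^{-2}-o_P(1)$.*

Part (i) shows that neither the threshold $r_L^*$ nor the risk $(1-\Gamma_L(r))_+^2$ in Theorem 4.1 can be improved. Part (ii) shows that the separation from lazy training occurs at every positive noise level. Parts (iii) and (iv) show that one stopping time removes the first-order bias on all strong spikes at once.

**Remark 4.3.** Lazy gradient *descent* can overshoot on its top eigendirections if its steps are large. To exclude this competitor, add to (i) or (ii) a second spike $2\lambda_1+2$ with $\xi_2=0$. This lowers $r_n$ by a constant factor and leaves the conclusions for the network unchanged. Lazy gradient descent is then inconsistent for every sequence of steps in the stable range $[0,2/\|G\|]$; see Appendix D.

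Table 1: Comparison with the closest works.

| Work | Estimator | Part of training | Result |
|---|---|---|---|
| [1] | Two-layer linear network | Whole trajectory | Training loss and kernel |
| [7] | Two-layer linear network | Population trajectory, final predictor | Two phases, final risk |
| [10, 11] | Linear networks | Final predictor | Benign overfitting bounds |
| [16–19] | Linear model with explicit correction | Endpoint or path | Gain from undoing shrinkage |
| This work | Linear networks, flow (2) | Whole trajectory | Sharp consistency threshold |

## 5. Proof Sketch

The difficulty is that the flow is nonlinear in the labels, while the lower bound must hold for every spectrum and at every time. We first prove a deterministic bound on the trajectory and then bring in the randomness. Complete proofs are in the appendix.

### 5.1. The Network as a Spectral Filter

Use the time $\tau=\int_0^tu^2\,dt$, and let a prime denote $d/d\tau$. Then $w'=b/u-Aw$, and

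$$\hat\beta'=b-\Big(A-\frac{u'}uI\Big)\hat\beta .$$

This is gradient flow on a linear model with ridge penalty $-u'/u$. To resolve the feature alignment of [1] by eigenvalue, define for $\mu\ge0$

$$\rho_\mu(\tau)=\int_0^\tau\frac{e^{-\mu(\tau-s)}}{u(s)}\,ds,\qquad F_\tau(\mu)=u(\tau)\rho_\mu(\tau)=\int_0^\tau e^{-\mu s}\frac{u(\tau)}{u(\tau-s)}\,ds.\tag{7}$$

Then $\hat\beta=F_\tau(A)b=\frac1nX^\top F_\tau(G)y$. Since $\|w\|\le v_0^{1-L}\|A^+b\|$, the function $u$ is bounded above and below, so $t\mapsto\tau$ is a bijection of $[0,\infty)$. We assume $b\ne0$ throughout, since otherwise $\hat\beta=0$.

**Lemma 5.1.** *Take any training set, any $v_0,\tau>0$, and any $\gamma>0$ that is at most the smallest positive eigenvalue of $A$. Put $\theta=\gamma F_\tau(\gamma)$. Then $\theta\le1-e^{-L\gamma\tau}$, and for every $\lambda>0$,*
$$\lambda\gamma\,F_\tau\big((1+\lambda)\gamma\big)\le\phi_L(\lambda,\theta)\le\Gamma_L(1/\lambda).$$

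The reason is that the magnitude $v$ cannot grow faster, in relative terms, than the slowest alignment $\rho_\gamma$.

An eigencomponent of $\hat\beta$ equals $\mu F_\tau(\mu)$ times its final value. Taking $\gamma=\mu/(1+\lambda)$ and $\lambda\to\infty$ gives $\mu F_\tau(\mu)\le\Gamma_L(0+)$ on every data set. Lemma 5.4(b) shows that this constant is optimal. For two layers,

$$\Gamma_2(0+)=\max_{a>0}\ 2a\,e^{-a^2}\!\int_0^ae^{s^2}ds\approx1.285 .$$

### 5.2. From the Filter to the Risk

Rescaling $X$ or $y$ only rescales $v_0$ and $t$, and the flow commutes with rotations of the input. For the lower bounds we may therefore assume

$$\Sigma=\Lambda,\qquad\operatorname{tr}\Lambda=n,\qquad\|\beta\|_\Sigma=1,\qquad\text{so that}\quad\|\Lambda\|\le1/r,\quad\operatorname{tr}\Lambda^2=\delta_n^2n.\tag{8}$$

**Case 1: Few strong directions** If $\delta_n$ is small, $G$ is close to the identity plus a low-rank matrix. A direction of variance $\lambda$ is then learned with gain close to $\lambda F_\tau(1+\lambda)$, which Lemma 5.1 controls.

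**Lemma 5.2.** *Under Assumption 4.1 and (8), there are $\delta_0,C>0$, depending only on $L$, $\sigma_x$ and $\min(r,1)$, with the following property. If $\delta_n\le\delta$ for a constant $\delta\in(0,\delta_0]$, then w.h.p. $\langle\hat\beta(t),\beta\rangle_\Sigma\le\Gamma_L(r)+C\sqrt\delta$ for all $v_0$ and $t$.*

**Case 2: Many strong directions** Otherwise, the network fits noise in $\Omega(n)$ directions that matter at test time. The filter depends on this noise, but the possible filters form too small a family to cancel it.

**Lemma 5.3.** *For Gaussian problems satisfying Assumption 4.1 with $\inf_n\delta_n>0$ and $\inf_n\sigma_n>0$, there is $c>0$ such that $\mathcal R_L\ge c$ w.h.p.*

**The examples** The spiked problem reduces to the flow (2) in dimension $k+1$ with

$$\bar A=\operatorname{diag}(1+\lambda_1,\dots,1+\lambda_k,1),\qquad\bar b=\big(\xi_1\sqrt{1+\lambda_1},\dots,\xi_k\sqrt{1+\lambda_k},\sigma\big).\tag{9}$$

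Let $\bar F_\tau$ be the filter of this reduced flow and $\bar\tau(t)$ its time change.

**Lemma 5.4.** *(a) In the spiked problem, for fixed $\sigma$, $v_0$ and $t$,*
$$\sqrt{R(\hat\beta(t))}=\Big(\sum_i\xi_i^2\big(1-\lambda_i\bar F_{\bar\tau(t)}(1+\lambda_i)\big)^2\Big)^{1/2}+O_P(n^{-1/2}).$$

*(b) For fixed $v_0,\tau>0$, we have $\lambda_i\bar F_\tau(1+\lambda_i)\to\phi_L(\lambda_i,1-e^{-L\tau})$ as $\sigma\to\infty$.*

## 6. Worked Examples

The values below are computed directly from (4) and (5). "Best risk" refers to problems with $\delta_n\to0$.

**Ratio $r=1/L$** Here $\phi_L(L,\theta)=L\theta\big(1-\frac{L}{L+1}\theta\big)$, so $\Gamma_L(1/L)=(L+1)/4$. At $r=1/2$, the best risk is $1/16$ for two layers and $1/9$ for lazy gradient flow. For three layers we get $\Gamma_3(1/3)=1$, which proves $r_3^*=1/3$.

**The two-layer threshold** Equation (5) reads

$$\int_0^1\Big(\frac{1+s^2}2\Big)^{1/(2r)}ds=2r.$$

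The ratio of the left side to the right side is $36/35$ at $r=1/6$ and $0.9941\ldots$ at $r=1/5$. The root is approximately $0.195$. At $r=1/6$ with large constant noise, the limiting risk in the one-spike problem starts at $1$, falls to $0$, and ends at the interpolator's value $1/49$. Lazy gradient flow never goes below $1/49$.

## 7. Conclusion and Discussion

Feature learning under the flow (2) leaves the final predictor unchanged, yet it can make an early-stopped network consistent where lazy training is not. For Gaussian data in the noise range we consider, two layers can do this below effective rank about $0.195\,n$ and cannot do it above. No fixed depth can do it at effective rank $n$ or more.

The threshold is a limit of the training algorithm. For example, multiplying the interpolator by $1+r$ is consistent in the one-spike problem at every $r$, in the spirit of [18]. Our positive results concern the problems we construct, and their stopping times depend on the problem's parameters. Proposition 3.1 transfers the results to gradient descent in a limit taken at fixed data. Large steps, narrow networks with a large random first layer, and nonlinear networks remain open.

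## References

[1] W. Huang, W. Chen, Z. Xu, Z. Wang, T. Suzuki. Exact and rich feature learning dynamics of two-layer linear networks. CPAL, 2025.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[4] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

[5] D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS, 2024.

[6] A. Atanasov, B. Bordelon, C. Pehlevan. Neural networks as kernel learners: the silent alignment effect. ICLR, 2022.

[7] T. Watanabe, R. Karakida, J. Teramae. The impact of anisotropic covariance structure on the training dynamics and generalization error of linear networks. arXiv:2601.06961.

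[8] B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization: data, width, depth, and hyperparameter transfer. arXiv:2502.02531.

[9] T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.

[10] N. Chatterji, P. Long, P. Bartlett. The interplay between implicit bias and benign overfitting in two-layer linear networks. JMLR, 2022.

[11] N. Chatterji, P. Long. Deep linear networks can benignly overfit when shallow ones do. JMLR, 2023.

[12] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[13] S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.

[14] S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

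[15] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[16] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[17] D. Kobak, J. Lomond, B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. JMLR, 2020.

[18] J. Freeman. Shrinkage to infinity: reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206.

[19] P. Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.

[20] A. Ali, J. Z. Kolter, R. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.

[21] Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. NeurIPS, 2021.

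[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A. Preliminary Lemmas

We quote two concentration results. Their constants depend only on the sub-Gaussian norms.

**Lemma A.1** ([21]; [1, Lemma 5.1]). *Let $Z$ have $n$ rows and independent sub-Gaussian entries of mean zero and variance one. For a diagonal $\Lambda\succeq0$, with probability at least $1-n^{-2}$,*
$$\|Z\Lambda Z^\top-\operatorname{tr}(\Lambda)I\|\le C\big(n\|\Lambda\|+\sqrt n\|\Lambda\|_F\big).$$

**Lemma A.2** ([22, Theorem 5.39 and Corollary 5.35]). *Let an $n\times k$ matrix have independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-cs^2}$, all its singular values lie within $C\sqrt k+s$ of $\sqrt n$. For standard Gaussian entries one can take $C=1$.*

By polar decomposition, such a matrix with $k\le n$, divided by $\sqrt n$, is within $(C\sqrt k+s)/\sqrt n$ of a matrix with orthonormal columns.

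**Lemma A.3.** *Write $\theta(\tau)=1-e^{-L\tau}$.*

*(a) For $\tau>0$,*
$$\phi_L(\lambda,\theta(\tau))=\lambda\int_0^\tau e^{-(1+\lambda)(\tau-s)}\Big(\frac{\theta(\tau)}{\theta(s)}\Big)^{1-1/L}ds .$$

*(b) $\Gamma_L$ is continuous and strictly decreasing, and $\Gamma_L(0+)=\sup_{\zeta>0}\zeta\int_0^1e^{-\zeta(1-s^L)/L}ds$. Moreover, $\Gamma_1(r)=1/(1+r)$ and $\Gamma_L(r)<1/r$. As a function of $L$, $\Gamma_L(r)$ is nondecreasing with limit $1/r$.*

*(c) For $L\ge2$, $\Gamma_L(r)-1$ has the same sign as $\phi_L(1/r,1-1/L)-1$. The number $r_L^*$ exists, is the unique positive root of (5), lies in $(1/6,1)$, and tends to $1$ with $L$.*

*(d) For $L\ge2$ and $\lambda>0$, we have $|\phi_L(\lambda,1-1/L)-1|\le C_L\lambda^{-2}$.*

*Proof.* (a) Substitute $\omega=\big((e^{Ls}-1)/(e^{L\tau}-1)\big)^{1/L}$. Then

$$1-\theta(\tau)+\theta(\tau)\omega^L=e^{-L(\tau-s)},\qquad \theta(\tau)\,d\omega=e^{-(\tau-s)}\big(\theta(\tau)/\theta(s)\big)^{1-1/L}ds.$$

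(b) Continuity follows from that of $\phi_L$. With $\zeta=\lambda\theta\in(0,\lambda]$,

$$\phi_L=\zeta\int_0^1\big(1-\zeta(1-s^L)/\lambda\big)^{\lambda/L}ds.$$

For fixed $\zeta$ and $s<1$, the integrand increases strictly in $\lambda$ to $e^{-\zeta(1-s^L)/L}$. This gives the monotonicity in $r$ and the limit at $0$.

Direct integration gives $\phi_1=\frac\lambda{1+\lambda}\big(1-(1-\theta)^{1+\lambda}\big)$. The quantity $(1-\theta+\theta s^L)^{1/L}$ is a weighted power mean of $1$ and $s$. It is below $1$ when $\theta>0$ and $s<1$, is nondecreasing in $L$, and tends to $1$ when $\theta<1$. The remaining claims follow.

(c) Put $\lambda=1/r$, $f(\tau)=\phi_L(\lambda,\theta(\tau))-1$ and $\alpha=(L-1)(1-\theta)/\theta$. Differentiating (a) gives

$$f'+(1+\lambda-\alpha)f=\alpha-1 .$$

The right side is positive for $\theta<1-1/L$ and negative for $\theta>1-1/L$. Hence $f$ times a positive integrating factor is maximal at $\theta=1-1/L$. The endpoint values $\phi_L(\lambda,0)=0$ and $\phi_L(\lambda,1)=\lambda/(1+\lambda)$ are below $1$, so the sign claim follows.

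Equation (5) is $\phi_L(1/r,1-1/L)=1$. Finally, $\Gamma_L(1/6)\ge\phi_2(6,1/2)=36/35>1$, and (b) gives the rest.

(d) Take $\tau$ with $\theta(\tau)=1-1/L$. By (a), the value in question is $\lambda\int_0^\tau e^{-\lambda s}K(s)\,ds$, where $K(s)=e^{-s}\big(\theta(\tau)/\theta(\tau-s)\big)^{1-1/L}$. The function $K$ is integrable on $[0,\tau]$ and smooth on $[0,\tau/2]$, with $K(0)=1$ and $K'(0)=\alpha(\tau)-1=0$. So $|K(s)-1|\le Cs^2$ on $[0,\tau/2]$. The value therefore differs from $1$ by at most $C\big(\lambda^{-2}+(1+\lambda)e^{-\lambda\tau/2}\big)\le C_L\lambda^{-2}$. $\square$

## B. Analysis of the Filter

Expand $b$ in orthonormal eigenvectors of $A$, with nonzero coefficients $b_j$ and eigenvalues $\mu_j>0$. By (2) and (7),

$$v^2=v_0^2+\sum_jb_j^2\rho_{\mu_j}^2,\qquad\rho_\mu'=h-\mu\rho_\mu,\qquad h=1/u.\tag{10}$$

**Lemma B.1.** *Let $0<\gamma\le\min_j\mu_j$. On $\tau>0$, the functions $v$ and $\rho_\gamma$ are increasing, and $v/\rho_\gamma$ is nonincreasing.*

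*Proof.* **First claim: $v'>0$ and $\rho_\gamma'>0$.** Write $\rho_j=\rho_{\mu_j}$ and $E=vv'=\sum_jb_j^2\rho_j\rho_j'$. Then $E>0$ for small $\tau>0$. Suppose that $\tau$ is its first positive zero. Then $h'\le0$ on $[0,\tau]$, so

$$e^{\mu\tau}\rho_\mu'(\tau)=h(0)+\int_0^\tau e^{\mu s}h'(s)\,ds\tag{11}$$

is nonincreasing in $\mu$. Hence there is a $\mu_*$ with $(\mu_j-\mu_*)\rho_j'(\tau)\le0$ for all $j$. Since $h'(\tau)=0$, we have $\rho_j''=-\mu_j\rho_j'$ at $\tau$. Using $E(\tau)=0$,

$$E'(\tau)=\sum_jb_j^2(\rho_j')^2-\sum_jb_j^2(\mu_j-\mu_*)\rho_j\rho_j'\ \ge\ \|w'(\tau)\|^2 .$$

The right side is positive, because a nonconstant solution of a smooth autonomous equation never reaches an equilibrium. This contradicts $E>0$ on $(0,\tau)$.

Thus $v'>0$ for all $\tau>0$. At each time some $\rho_j'$ is therefore positive, and (11) gives $\rho_\gamma'>0$.

**Second claim: $Y=\rho_\mu/\rho_\gamma$ is nonincreasing for $\mu\ge\gamma$.** By the first claim, $T=u\rho_\gamma$ is increasing. By (10),

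$$\psi:=TY'=1-Y-(\mu-\gamma)TY.$$

As $\tau\to0$ we have $Y\to1$ and $T\to0$, so $\psi\to0$. Moreover,

$$\psi'=-\big(1+(\mu-\gamma)T\big)\psi/T-(\mu-\gamma)T'Y,$$

which is negative wherever $\psi>0$. Hence $\psi\le0$.

Finally, every term of $v^2/\rho_\gamma^2=v_0^2/\rho_\gamma^2+\sum_jb_j^2(\rho_j/\rho_\gamma)^2$ is nonincreasing. $\square$

*Proof of Lemma 5.1.* Fix $\tau$, and for $0\le s\le\tau$ let

$$\omega(s)=e^{-\gamma(\tau-s)}\frac{\rho_\gamma(s)}{\rho_\gamma(\tau)},\qquad\text{so that}\qquad\omega'(s)=\frac{e^{-\gamma(\tau-s)}}{u(s)\rho_\gamma(\tau)}.$$

The function $\omega$ increases from $0$ to $1$. By (7),

$$\gamma F_\tau\big((1+\lambda)\gamma\big)=\theta\int_0^\tau e^{-\lambda\gamma(\tau-s)}\omega'(s)\,ds.\tag{12}$$

By Lemma B.1, $\rho_\gamma^{L-1}/u=(\rho_\gamma/v)^{L-1}$ is nondecreasing. Therefore

$$(\omega^L)'(s)=\frac{Le^{-L\gamma(\tau-s)}}{\rho_\gamma(\tau)^L}\cdot\frac{\rho_\gamma(s)^{L-1}}{u(s)}\le\frac{L\gamma\,e^{-L\gamma(\tau-s)}}{\theta}.$$

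Integrating over $[s,\tau]$ gives

$$e^{-L\gamma(\tau-s)}\le1-\theta+\theta\,\omega(s)^L .$$

At $s=0$ this is $\theta\le1-e^{-L\gamma\tau}$. To finish, raise the inequality to the power $\lambda/L$, insert it in (12), and use $\omega$ as the integration variable. $\square$

**Lemma B.2.** *Each $F=F_\tau$ is the Laplace transform of a positive measure, and for all $\mu>0$,*

$$\int_0^\tau e^{-\mu s}ds\le F(\mu)\le L\tau,\qquad \mu F(\mu)\le\min\Big\{L,\ 1+\frac{L^3}{\mu\tau}\Big\}.\tag{13}$$

*In particular, $\hat\beta\to A^+b$ as $t\to\infty$.*

*Proof.* The Laplace representation is (7), and the lower bound holds because $u$ is nondecreasing. Lemma 5.1 gives $F(\gamma)\le L\tau$ for all small $\gamma$, and $F$ is decreasing.

Now take $\gamma=\mu/(1+\lambda)$ and $\lambda\to\infty$ in Lemma 5.1. With $\zeta=\mu F(0)\ge\mu\tau$, this gives

$$\mu F(\mu)\le\zeta\int_0^1e^{-\zeta(1-s^L)/L}ds.$$

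Since $1-s^L\ge1-s$, the right side is at most $L$. For the other bound, multiply the integrand by $s^{L-1}+L(1-s)\ge1$. The first term contributes at most $1$ and the second at most $L^3/\zeta$. $\square$

## C. Proofs of the Lower Bounds

We use the normalization (8). Write $X=Z\Lambda^{1/2}$, $\xi=\Lambda^{1/2}\beta$ and $\sigma=\sigma_n$, so that $\|\xi\|=1$ and $y=Z\xi+\epsilon$.

*Proof of Lemma 5.2.* Write $P\approx P'$ if w.h.p. $\|P-P'\|\le C\sqrt\delta$, simultaneously for all $v_0$ and $\tau$.

**The Gram matrix.** Let $H=\{i:\lambda_i>\sqrt\delta\}$ and let $T$ be its complement. From $\operatorname{tr}\Lambda^2\le\delta^2n$ we get $|H|\le\delta n$ and $\operatorname{tr}\Lambda_H\le\delta^{3/2}n$. Lemma A.1 then gives $Z_T\Lambda_TZ_T^\top/n\approx I$.

Apply Lemma A.2 with $s=\sqrt{\delta n}$ to $[Z_H,\ Z_T\xi_T/\|\xi_T\|]$, omitting the last column if $\xi_T=0$. We obtain a matrix $[Q,e]$ with orthonormal columns such that $Z_H/\sqrt n\approx Q$ and $Z_T\xi_T/\sqrt n\approx\|\xi_T\|e$. The same lemma for one column gives $Z_T\Lambda_T\xi_T/\sqrt n\approx0$. Thus

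$$G\approx G_0:=I+Q\Lambda_HQ^\top,\qquad\frac{Z\xi}{\sqrt n}\approx Q\xi_H+\|\xi_T\|e,\qquad p:=\frac{Z\Lambda\xi}{\sqrt n}\approx Q\Lambda_H\xi_H .$$

Since $|H|<n$, the smallest eigenvalue $\gamma$ of $G$ satisfies $\gamma\approx1$. Choose $\delta_0$ so that $\gamma\ge1/2$ w.h.p. With $F=F_\tau$,

$$\langle\hat\beta,\beta\rangle_\Sigma=p^\top F(G)\frac{Z\xi}{\sqrt n}+p^\top F(G)\frac{\epsilon}{\sqrt n}.\tag{14}$$

**The signal term.** For symmetric $G_1,G_2\succeq I/2$, Duhamel's formula gives

$$\|e^{-sG_1}-e^{-sG_2}\|\le se^{-s/2}\|G_1-G_2\|\le2e^{-s/4}\|G_1-G_2\|.$$

By Lemma B.2, $\|F(G_1)\|\le2L$ and

$$\|F(G_1)-F(G_2)\|\le2F(1/4)\|G_1-G_2\|\le8L\|G_1-G_2\|.$$

Hence

$$p^\top F(G)\frac{Z\xi}{\sqrt n}\approx\sum_{i\in H}\xi_i^2\lambda_iF(1+\lambda_i)\approx\sum_{i\in H}\xi_i^2\lambda_i\gamma F\big((1+\lambda_i)\gamma\big)\le\Gamma_L(r).$$

The last step uses Lemma 5.1, $1/\lambda_i\ge r$ and the monotonicity of $\Gamma_L$.

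**The noise term.** Let $\chi(s)=p^\top e^{-sG}\epsilon/\sqrt n$, which tends to zero as $s\to\infty$. By (7), the absolute value of the last term of (14) is at most

$$F(1/4)\sup_{s\ge0}e^{s/4}|\chi(s)|\le4L\int_0^\infty e^{s/4}|\chi'(s)|\,ds .$$

This bound does not involve $F$. Conditionally on $X$,

$$\mathbb E|\chi'(s)|\le\sigma\|p\|\|G\|e^{-s/2}/\sqrt n.$$

By Markov's inequality, the noise term is $O_P(\sigma/\sqrt n)=o_P(1)$, uniformly in $v_0$ and $\tau$. $\square$

*Proof of Lemma 5.3.* Let $\delta=\inf_n\delta_n$. The eigenvalues not exceeding $\delta^2/2$ contribute at most $\delta^2n/2$ to $\operatorname{tr}\Lambda^2$. So at least $r^2\delta^2n/2$ eigenvalues exceed $\delta^2/2$. Let $H$ index $k=\lfloor n\min(r^2\delta^2/2,1/4)\rfloor$ of them. By Lemmas A.1 and A.2, w.h.p.

$$Z_H^\top Z_H\succeq\tfrac n{16}I,\qquad\|G\|\le C,\qquad\|y\|\le2(1+\sigma)\sqrt n.$$

The columns $z_i$ of $Z_H$ lie in the range of $G$. With $q(\mu)=\mu F(\mu)$ and $M=\frac1n\Lambda_HZ_H^\top G^+$, the coordinates in $H$ of $\Lambda^{1/2}\hat\beta$ are therefore

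$$V_F=\tfrac1n\Lambda_HZ_H^\top F(G)y=Mq(G)y,$$

and $R\ge\|V_F-\xi_H\|^2$.

**Step 1: $\|M\|\le n^{5/2}$ w.h.p.** The row of $M$ indexed by $i$ is the limit of $\frac{\lambda_i}n(G+\kappa I)^{-1}z_i$ as $\kappa\downarrow0$. The matrix $K=G+\kappa I-\frac{\lambda_i}nz_iz_i^\top$ is positive definite and independent of $z_i$. Let $e$ be a unit eigenvector for its smallest eigenvalue, chosen independently of $\kappa$ and $z_i$. By the Sherman–Morrison formula,

$$\Big\|\frac{\lambda_i}n(G+\kappa I)^{-1}z_i\Big\|\le\frac{\|K^{-1}z_i\|}{z_i^\top K^{-1}z_i}\le\Big(\frac{\|K^{-1}\|}{z_i^\top K^{-1}z_i}\Big)^{1/2}\le\frac1{|\langle z_i,e\rangle|}.$$

This exceeds $n^2$ with probability at most $n^{-2}$. A union bound over the rows proves the claim.

**Step 2: a small net of filters.** Fix $X$, and let $\mathcal F$ be the class of all pairs $(F,\tau)$ with the properties in Lemma B.2. This class does not depend on the labels. Represent each pair by the vector of values of $q$ at the positive eigenvalues of $G$, with the $\ell_\infty$ distance. We claim that every subset of $\mathcal F$ contains an $n^{-4}$-net of size $\exp(O(\log^3n))$.

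Put $\varepsilon=n^{-5}$. By (13), $|q(\mu)|\le\varepsilon$ if $\mu\tau\le\varepsilon/L$, and $|q(\mu)-1|\le\varepsilon$ if $\mu\tau\ge L^3/\varepsilon$. The range in between meets $O(\log n)$ of the cells $[(5/4)^l,(5/4)^{l+1})$, $l\in\mathbb Z$. On a cell with left endpoint $\mu_0$, the Laplace representation gives

$$|F^{(j)}|\le j!\,(2/\mu_0)^jF(\mu_0/2)\le j!\,(2/\mu_0)^j\,2L/\mu_0 .$$

By Taylor's theorem, $q$ is within $3L2^{-j}$ of a polynomial of degree at most $j$ on the cell. Choose $j=O(\log n)$ so that this error is at most $\varepsilon$.

The vector of values is thus within $\varepsilon$ of a linear space of dimension $N=O(\log^2n)$. This space consists of the vectors that vanish on the lower group of eigenvalues, are constant on the upper group, and are polynomial of degree at most $j$ on each cell of the middle group. There are at most $(n+1)^2$ ways to form the groups.

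In each such space, the ball of radius $L+1$ is covered by $(3(L+1)/\varepsilon)^N$ balls of radius $\varepsilon$. So $\mathcal F$ is covered by $\exp(O(\log^3n))$ balls of radius $2\varepsilon$. Choosing one point of the subset in each ball that meets it proves the claim.

**Step 3: early times.** Let $\tau_0=c_1/(1+\sigma)$ for a small constant $c_1\le1$. For $\tau\le\tau_0$, (13) gives

$$\|\hat\beta\|_\Sigma\le r^{-1/2}L\tau\|G\|^{1/2}\|y\|/\sqrt n\le1/2.$$

Hence $R\ge1/4$.

**Step 4: later times.** Take a net of the pairs with $\tau\ge\tau_0$. By (13), each $F$ in it satisfies $F(G)\succeq c\tau_0I$. Conditionally on $X$, the vector $V_F$ is Gaussian with covariance

$$\frac{\sigma^2}{n^2}\Lambda_HZ_H^\top F(G)^2Z_H\Lambda_H\ \succeq\ \frac{c\,\sigma^2\tau_0^2}{n}I\ \succeq\ \frac{c_2^2}kI .$$

Here $c_2>0$ is a constant because $\inf_n\sigma_n>0$. The density of $V_F$ is at most $(2\pi c_2^2/k)^{-k/2}$, and a ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(2\pi e\varrho^2/k)^{k/2}$. Therefore

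$$\mathbb P\big(\|V_F-\xi_H\|\le c_2/4\ \big|\ X\big)\le2^{-k}.$$

Since $k=\Omega(n)$, w.h.p. this event occurs for no element of the net. Replacing the actual filter by a nearest net element changes $V_F$ by at most $\|M\|n^{-4}\|y\|\le2(1+\sigma)/n\to0$. So w.h.p. $R\ge c_2^2/25$ for all $v_0$ and all $\tau\ge\tau_0$. $\square$

*Proof of Theorem 4.1.* By Cauchy–Schwarz, $\sqrt R\ge1-\langle\hat\beta,\beta\rangle_\Sigma$. Lemma 5.2 gives (a) for $\delta\le\delta_0$. For $\delta>\delta_0$, the bound is trivial once $C\ge\delta_0^{-1/2}$.

For (b), $r>r_L^*$ implies $\Gamma_L(r)<1$. Choose $\delta$ with $C\sqrt\delta\le(1-\Gamma_L(r))/2$. Apply (a) to the indices with $\delta_n\le\delta$, and Lemma 5.3 to the others. $\square$

## D. Proofs for the Spiked Problem

*Proof of Lemma 5.4.* (a) Let $Z_H$ be the first $k$ columns of $Z$, and $\Lambda_H=\operatorname{diag}(\lambda_i)$. By Lemma A.2, $[Z_H,\epsilon/\sigma]/\sqrt n$ is within $O_P(n^{-1/2})$ of a matrix $[Q,e]$ with orthonormal columns. Applying Lemma A.1 to the other $n^2$ columns gives

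$$G=I+Q\Lambda_HQ^\top+O_P(n^{-1/2}),\qquad y/\sqrt n=Q\xi+\sigma e+O_P(n^{-1/2}).\tag{15}$$

The solution of (2) is $w=X^\top a/\sqrt n$, where $a(0)=0$ and

$$\frac{da}{dt}=u\,\big(y/\sqrt n-uGa\big),\qquad u=(v_0^2+a^\top Ga)^{(L-1)/2}.$$

If the errors in (15) are dropped, the solution is $\sum_i\xi_i\bar\rho_{1+\lambda_i}Q_i+\sigma\bar\rho_1e$, where $\bar\rho_\mu$ belongs to the reduced flow (9) and $Q_i$ is the $i$th column of $Q$. This solution is bounded.

On bounded sets with $G\succeq0$, the vector field is Lipschitz in $(a,G,y/\sqrt n)$, with a constant independent of $n$. By Gronwall's inequality, the two solutions differ by $O_P(n^{-1/2})$ at time $t$. The first $k$ coordinates of $\Sigma^{1/2}\hat\beta$ are therefore

$$u\Lambda_HZ_H^\top a/\sqrt n=\big(\xi_i\lambda_i\bar F_{\bar\tau(t)}(1+\lambda_i)\big)_{i\le k}+O_P(n^{-1/2}).$$

The remaining coordinates have squared norm at most $\|\hat\beta\|^2/n=u^2a^\top Ga/n=O_P(1/n)$.

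(b) In the reduced flow, put $\tilde v=\sigma^{-1/L}v$ and $\tilde\rho_\mu=\sigma^{1-1/L}\bar\rho_\mu$. This leaves the filter and the equation $\tilde\rho_\mu'=\tilde v^{1-L}-\mu\tilde\rho_\mu$ unchanged. Since $\tilde\rho_{1+\lambda_i}\le\tilde\rho_1$, (10) gives

$$\tilde\rho_1\le\tilde v\le\sigma^{-1/L}v_0+(1+C/\sigma)\tilde\rho_1,\qquad(\tilde\rho_1^L)'=L(\tilde\rho_1/\tilde v)^{L-1}-L\tilde\rho_1^L .$$

It follows that $\tilde\rho_1\le1$. For large $\sigma$ we then have $\tilde v\le3$, and so $\tilde\rho_1(s)\ge3^{1-L}(1-e^{-s})$. Hence $\tilde\rho_1/\tilde v\to1$ at every $s>0$.

Solving the linear equation for $\tilde\rho_1^L$ and using dominated convergence, we find that $\tilde\rho_1(s)^L$ and $\tilde v(s)^L$ both tend to $\theta(s)=1-e^{-Ls}$. Fatou's lemma in (7), together with Lemma A.3(a), gives

$$\liminf_{\sigma\to\infty}\lambda_i\bar F_\tau(1+\lambda_i)\ge\phi_L(\lambda_i,\theta(\tau)).$$

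Also $\bar F_\tau(1)\to\theta(\tau)$, so Lemma 5.1 with $\gamma=1$ gives the matching upper limit. $\square$

*Proof of Theorem 4.2.* (i) Write $\lambda=1/r$ and $g(\tau)=\lambda\bar F_\tau(1+\lambda)$. This function is continuous, and $g(0)=0$.

If $r<r_L^*$, there is a $\theta\in(0,1)$ with $\phi_L(\lambda,\theta)>1$. By Lemma 5.4(b), for large $\sigma$ the function $g$ exceeds $1$ somewhere, so $g(\tau_*)=1$ for some $\tau_*$. Choose $t_*$ with $\bar\tau(t_*)=\tau_*$. Lemma 5.4(a) gives $R=O_P(1/n)$.

If $r\ge r_L^*$, choose $\theta\in(0,1)$ with $(1-\phi_L(\lambda,\theta))^2<(1-\Gamma_L(r))^2+\varepsilon/2$, and apply both parts of Lemma 5.4.

(ii) Write $\lambda=\lambda_1\ge1$ and define $g$ as above. It suffices to show that $g$ exceeds $1$ somewhere. Suppose instead that $g\le1$ everywhere. In the reduced flow, this gives $\bar\rho_{1+\lambda}'\ge-\bar\rho_{1+\lambda}$ by (10). Let $\tau_1=\lambda^{-1/2}$. By (13), $g(\tau_1)\ge1/4$, and so

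$$1\ge g(1)\ge e^{-1}g(\tau_1)\frac{u(1)}{u(\tau_1)}\ge\frac1{4e}\Big(\frac{v(1)}{v(\tau_1)}\Big)^{L-1}.\tag{16}$$

The reduced predictor $\bar\beta$ satisfies

$$\|w\|^L\le\|\bar\beta\|\le v^L,\qquad\|\bar\beta\|^2=(1+\lambda)\bar F_\tau(1+\lambda)^2+\sigma^2\bar F_\tau(1)^2.$$

By (13), $v(1)^L\ge\sigma(1-e^{-1})$ and $v(\tau_1)\le v_0+\big(L(1+\sigma)\lambda^{-1/2}\big)^{1/L}$. This contradicts (16) when $\lambda$ is large and $v_0$ is small.

(iii) Take $\tau=(\log L)/L$, so that $1-e^{-L\tau}=1-1/L$. Combine Lemma A.3(d) with Lemma 5.4, and enlarge $C_L$ to absorb the two vanishing errors.

(iv) Each $1+\lambda_i$ is a simple eigenvalue of $I+Q\Lambda_HQ^\top$, at a fixed distance from the rest of the spectrum. By (15) and the Weyl and Davis–Kahan inequalities, $G$ has an eigenvalue $\mu_i$ and a unit eigenvector within $O_P(n^{-1/2})$ of $1+\lambda_i$ and $Q_i$. For an estimator given by the formula in (3), it follows that

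$$(\Sigma^{1/2}\hat\beta)_i=\frac{\lambda_i}{1+\lambda_i}\,q(\mu_i)\,\xi_i+O_P(n^{-1/2}),\tag{17}$$

uniformly over all $q$ bounded in absolute value by $2$ on the spectrum of $G$. If $q(\mu_i)\le1$, the error in this coordinate is at least $|\xi_i|/(1+\lambda_i)-o_P(1)$. Squaring and summing proves (iv). $\square$

*Proof of Remark 4.3.* A spike with $\xi_2=0$ does not affect the reduced filter or the formula in Lemma 5.4(a). Lazy gradient descent with steps $\eta_j\in[0,2/\|G\|]$ has $q(\mu)=1-\prod_j(1-\eta_j\mu)$. This lies in $[0,2]$ on the spectrum, and in $[0,1]$ for $\mu\le\|G\|/2$. Since $\|G\|\to2\lambda_1+3$ and $\mu_1\to\lambda_1+1$, (17) gives $R\ge(1+\lambda_1)^{-2}-o_P(1)$. $\square$

## E. From Gradient Descent to the Flow

*Proof of Proposition 3.1.* Let $h=\eta/m$ and $p_j=(v_j,w_j)$, and define

$$S=\frac1m\sum_jp_jp_j^\top=\begin{pmatrix}S_{vv}&\hat\beta^\top\\\hat\beta&S_{ww}\end{pmatrix},\qquad g=b-A\hat\beta,\qquad B=\begin{pmatrix}0&g^\top\\g&0\end{pmatrix}.$$

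A gradient step maps $S$ to $(I+hB)S(I+hB)$. This is a first-order scheme for $\dot S=BS+SB$. The initial value tends in probability to $\operatorname{diag}(v_0^2,\sigma_0^2I)$, with $\sigma_0=0$ in the first case. By the discrete Gronwall inequality, the iterates converge to the solution with this initial value, uniformly on bounded time intervals.

**The limit.** The matrix $J=\operatorname{diag}(1,-I)$ satisfies $BJ+JB=0$. So the solution is $S=pp^\top-\sigma_0^2J$, where $p=(v,w)$ follows (2) with $L=2$ and initial scale $(v_0^2+\sigma_0^2)^{1/2}$. Its off-diagonal block is $vw$, as required. Along this solution, $S_{vv}\ge v_0^2$, $\|S\|$ is bounded by some $K$, and $g\to0$ by Lemma B.2.

**Late times.** A gradient step changes $\hat\beta$ by

$$h(S_{vv}I+S_{ww})g+h^2(g^\top\hat\beta)g.$$

Suppose that $\|S\|\le K+2$ and $S_{vv}\ge v_0^2/4$. For small $h$, the excess training loss $\ell=\frac12g^\top A^+g$ then decreases by at least $hv_0^2\|g\|^2/8$. Since $g$ lies in the range of $A$, $\ell$ and $\|g\|^2$ are comparable, so $\ell$ contracts by a factor $1-ch$. In the same step, $S$ moves by at most $Ch\|g\|$.

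Summing the geometric series, $S$ moves by at most $C\|g_{k_0}\|$ after step $k_0$, as long as the two conditions hold. Take $k_0=\lceil t_0/h\rceil$ with $t_0$ large. By convergence on bounded intervals, this movement is arbitrarily small, so the two conditions persist by induction. The flow also moves arbitrarily little after $t_0$. The convergence is therefore uniform over all steps. $\square$
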